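\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the power of adaptive directions for approximating Tukey's depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briend, Lugosi and Oliveira showed that, for log-concave data, exponentially many random directions are needed to approximate the Tukey depth of a point that is neither very shallow nor very deep. We study what happens when each direction is computed from the previous ones. For a halfspace symmetric isotropic log-concave distribution, $O(\epsilon^{-2}\log^2(1/\epsilon))$ such directions give the depth of every point to within $\epsilon$, in any dimension. Without symmetry, they give a depth $\alpha$ to within $\epsilon+4\alpha^2$. When the density can be evaluated, we achieve the error $\epsilon\alpha+4\alpha^2$ in fully polynomial time, even for exponentially small $\alpha$. The exponent $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also prove that a log-concave measure has Dupin floating bodies at all levels if and only if it is halfspace symmetric.
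\end{abstract}

\section{Introduction}

The halfspace depth of Tukey \cite{Tuk75} orders the points of $\R^d$ from the center of a data set outwards. For $x\in\R^d$ and $u\neq0$, write $H(x,u)=\{y:\ip yu\le\ip xu\}$. Let $X_1,\dots,X_n$ be independent with law $\mu$, and let $\mu_n$ be their empirical measure. The sample and population depths are
\[
 d_n(x)=\inf_{u\in S^{d-1}}r_n(x,u)\qquad\text{and}\qquad \ol d(x)=\inf_{u\in S^{d-1}}\ol r(x,u),
\]
where $r_n(x,u)=\mu_n(H(x,u))$ and $\ol r(x,u)=\mu(H(x,u))$.

Throughout the paper $d\ge2$ and $\mu$ is \emph{log-concave}: it has a density whose logarithm is concave, with values in $[-\infty,\infty)$. It is \emph{isotropic} if its covariance matrix is the identity, and \emph{halfspace symmetric} if some point has depth $1/2$.

Computing $d_n(x)$ is NP-hard \cite{JP78}, so the infimum is often replaced by a minimum over $k$ uniformly random directions \cite{Dyc04,CN08}. Briend, Lugosi and Oliveira \cite{BLO} analyzed this random Tukey depth for isotropic log-concave measures. They proved that a constant $k$ detects that most points are shallow, and that $k$ of order $d\log d$ localizes the median of a halfspace symmetric measure. For a point whose depth is bounded away from $0$ and $1/2$, however, $k$ must be exponential in $d$.

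Two questions arise. First, can intermediate depths be obtained from a few better directions? Second, can the depth of a shallow point be computed with small \emph{relative} error? Typical depths are exponentially small in $d$, so an additive guarantee does not distinguish them from zero. We answer both questions for fully polynomial algorithms, that is, for running times polynomial in both the input size and the inverse accuracy.

The directions are chosen as follows. Fix an integer $m\le n$. If $H(x,u)$ contains at least $m$ data points, let $S(x,u)$ be the thinnest slab of the form $\{y:t\le\ip yu\le\ip xu\}$ that contains at least $m$ of them, and let $B(x,u)$ be the average of the data points in this slab. Otherwise put $B(x,u)=x$. Starting from $w_0=0$, define
\begin{equation}\label{eq:alg}
 u_j=\frac{w_{j-1}}{\|w_{j-1}\|},\qquad w_j=w_{j-1}+B(x,u_j)-x\qquad(j=1,\dots,k),
\end{equation}
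where $u_j$ is any unit vector if $w_{j-1}=0$. The \emph{adaptive Tukey depth} is
\[
 A_{n,k}(x)=\min_{j\le k}\ \min\big(r_n(x,u_j),\,r_n(x,-u_j)\big).
\]
Each direction costs $O(nd)$ operations, the same as a random one.

The method works because the barycenter of a hyperplane section is almost as deep as a point of that hyperplane can be. So if neither $u_j$ nor $-u_j$ is nearly optimal for $x$, then $B(x,u_j)$ is deeper than $x$, and $B(x,u_j)-x$ has a positive scalar product with the optimal direction.

\subsection{Related literature}

The closest earlier work is by Anderson and Rademacher \cite{AR20}. For \emph{centrally symmetric} log-concave measures, they decide approximate membership in $\{\ol d\ge p\}$, with time and sample size polynomial in $d$, $1/p$ and the inverse accuracy. Their method relies on the existence of Dupin's floating bodies. This was proved for symmetric convex bodies by Meyer and Reisner and, independently, by Ball (see \cite{MR91}), and for symmetric log-concave measures by Bobkov \cite{Bob10}. The connection between floating bodies and depth is surveyed in \cite{NSW19}.

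For general convex bodies, Gupta and Narayanan \cite{GN24} approximate depths above $\epsilon$ with relative error $\epsilon$, using a data structure of size $\epsilon^{-O(d)}$. Convex surrogates determine the depth up to a constant factor (through barycenters of caps \cite{HSW19}) or up to a factor $O(\sqrt d)$ (through the Cram\'er transform \cite{Paf26}). Adaptive searches over directions were compared experimentally in \cite{DMN21}. We know of no earlier fully polynomial algorithm for general log-concave measures whose relative error vanishes with the depth.

Our proofs use Ball's convex bodies \cite{Bal88}, Novikoff's analysis of the perceptron \cite{Nov62}, and Nesterov's encoding of cliques by cubic forms \cite{Nes03}. We also use a functional form of Hadwiger's inequality for moments of inertia \cite{Had56}. That inequality was recently applied to floating bodies in \cite{Hom26}, in connection with the homothety conjecture.

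\subsection{Contributions and outline}

The letters $c,C$ denote positive universal constants whose values may change from line to line.

\subsubsection*{A dimension-free number of directions suffices}

Theorem \ref{thm:adaptive} in Section \ref{sec:adaptive} has the following consequence.

\begin{tcolorbox}
\begin{corollary}\label{cor:adaptive}
Let $\mu$ be isotropic and log-concave, let $\epsilon,\delta\in(0,1/2)$, $n\ge2$, and $m=\lceil\epsilon n/16\rceil$. Suppose that
\[
 k\ge\frac{C\log^2(1/\epsilon)}{\epsilon^2}\qquad\text{and}\qquad \frac n{\log^3n}\ge C\,\frac{d+\log(1/\delta)}{\epsilon^3}.
\]
Then, with probability at least $1-\delta$, simultaneously for all $x\in\R^d$,
\[
 0\le A_{n,k}(x)-d_n(x)\le
 \begin{cases}\epsilon&\text{if $\mu$ is halfspace symmetric,}\\ \epsilon+4d_n(x)^2&\text{in general.}\end{cases}
\]
\end{corollary}
\end{tcolorbox}

For fixed $\epsilon$, the running time is linear in the size of the data. The first bound covers all depths, while the second is informative for depths below $1/4$.

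\subsubsection*{Shallow points admit a small relative error}

Exponentially small depths are below the resolution of a polynomial sample. In Section \ref{sec:relative} we therefore assume that a log-concave function $f$, proportional to the density of $\mu$, can be evaluated. We say that $f$ has \emph{size} $L\ge1$ at $x$ if
\begin{equation}\label{eq:size}
 f(y)\ge e^{-L}\ \text{ for }\|y-x\|\le e^{-L},\qquad f(y)\le\exp\big(L-e^{-L}\|y-x\|\big)\ \text{ for all }y.
\end{equation}
Such an $L$ exists at every interior point of the support, and all other points have depth zero. For the indicator of a convex body lying between balls of radii $r$ and $R$ around $x$, one may take $L=1+\log\max(R,1/r)$. Theorem \ref{thm:relative} gives the following.

\begin{tcolorbox}
\begin{corollary}\label{cor:relative}
There is a randomized algorithm that, given $f$ of size $L$ at $x$, runs in time polynomial in $d$, $L$, $1/\epsilon$ and $\log(1/\delta)$ and, with probability at least $1-\delta$, returns $\ol d(x)$ with relative error at most
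\begin{itemize}
\item $\epsilon$, for every $x$, if $\mu$ is halfspace symmetric;
\item $\epsilon+4e^{-cd}$, for all $x$ outside a set of $\mu$-measure at most $e^{-cd}$, if $\mu$ is an arbitrary log-concave measure.
\end{itemize}
\end{corollary}
\end{tcolorbox}

\subsubsection*{The quadratic term cannot be avoided}

The reduction of Theorem \ref{thm:hard} in Section \ref{sec:hard} shows that the exponent of the extra term is optimal, even if the algorithm has access to both samples and the density.

\begin{tcolorbox}
\begin{corollary}\label{cor:hard}
Fix $\kappa\in(0,1]$ and $C_0>0$. Suppose that, for all isotropic log-concave measures, some randomized algorithm running in time polynomial in $d$, $L$ and $1/\epsilon$ returns $\ol d(x)$ to within $\epsilon+C_0\ol d(x)^{2+\kappa}$ with probability at least $3/4$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{corollary}
\end{tcolorbox}

This statement does not concern running times of the form $d^{C(\epsilon)}$.

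\subsubsection*{Halfspace symmetry characterizes the existence of floating bodies}

Let $X$ have law $\mu$. For $p\in(0,1)$, let $q_p(u)$ be the $p$-quantile of $\ip Xu$. It is a continuous, positively homogeneous function of $u\in\R^d$. For $u\ne0$, the hyperplane $\{y:\ip yu=q_p(u)\}$ meets the interior of the support. The density restricted to it can thus be normalized to a log-concave probability measure, which we call the \emph{section} of $\mu$. Its barycenter is denoted by $b_p(u)$.

\emph{Dupin's floating body} exists at level $p$ if every hyperplane that cuts off mass $p$ supports the set $\{\ol d\ge p\}=\{x:\ip xu\ge q_p(u)\text{ for all }u\}$. Equivalently, $q_p$ is concave. Theorem \ref{thm:dupin} in Section \ref{sec:dupin} shows that existence at one level implies existence at all lower levels. This yields the following.

\begin{tcolorbox}
\begin{corollary}\label{cor:dupin}
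For a log-concave measure $\mu$ the following are equivalent:
\begin{itemize}
\item[(i)] $\mu$ is halfspace symmetric;
\item[(ii)] Dupin's floating body exists at every level $p\in(0,1/2)$;
\item[(iii)] $\ol d(b_p(u))=\min(p,1-p)$ for all $p\in(0,1)$ and $u\ne0$.
\end{itemize}
\end{corollary}
\end{tcolorbox}

\noindent{\bf Example.} Halfspace symmetry is strictly weaker than central symmetry for log-concave measures. Take a smooth $\chi\not\equiv0$, supported in $[1,2]$, with $\int s^d\chi(s)e^{-s^2/2}ds=0$. Multiply the standard Gaussian density by $1+\eta y_1\chi(\|y\|)$. For small $\eta>0$ the result is log-concave and not even, yet every cone with apex $0$ keeps its Gaussian measure.

\medskip
We use Pr\'ekopa's theorem \cite{Pre73}, that marginals of log-concave functions are log-concave, throughout. It implies that each $\ol r(\cdot,u)$ is log-concave, and hence so is $\ol d$. We also use that a centered log-concave random variable $\xi$ of variance one has density at most $1$ and satisfies $\PP\{|\xi|>t\}\le e^{1-t}$ \cite[Lemmas 5.5 and 5.7]{LV07}. Consequently,
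\begin{equation}\label{eq:onedim}
 \E|\xi|\ge1/4\qquad\text{and}\qquad\E e^{|\xi|/2}\le4.
\end{equation}

\section{Barycenters of sections are deep}\label{sec:bary}

In this section we bound the depth of points near the barycenter of a section. No symmetry is assumed.

\begin{theorem}\label{thm:bary}
Let $\mu$ be log-concave and let $p=\ol r(x,u)\in(0,1)$. Let $W$ be distributed as the section of $\mu$ by $\partial H(x,u)$, and let $b=b_p(u)=\E W$. Suppose that, for some $\theta\in[0,1/4)$,
\[
 |\ip{x-b}v|\le\theta\,\E|\ip{W-b}v|\qquad\text{for all }v\in\R^d.
\]
Then $\ol d(x)\ge(1-4\theta)\,p(1-p)$. In particular, $\ol d(b_p(u))\ge p(1-p)$.
\end{theorem}

The proof reduces the problem to a convex body in the plane, by means of the following result.

\begin{proposition}[Ball \cite{Bal88}; see {\cite[Section 2.5]{BGVV}}]\label{prop:ball}
Let $g$ be a log-concave density on $\R^2$ that is positive near the origin. Then $\rho(e)=\big(2\int_0^\infty t\,g(te)\,dt\big)^{1/2}$, $e\in S^1$, is the radial function of a convex body.
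\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:bary}]
We bound $\ol r(x,v)$ from below. We may assume that $v$ is not parallel to $u$, since otherwise $\ol r(x,v)\in\{p,1-p\}$. Let $g(y,z)$ be the log-concave density of $(\ip{X-x}u,-\ip{X-x}v)$, obtained by integrating along fibers. Then $g(0,\cdot)$ is proportional to the density of $Z=-\ip{W-x}v$.

Put $\sigma=\E|\ip{W-b}v|>0$. The positive and negative parts of $Z-\E Z$ both have mean $\sigma/2$, and $|\E Z|\le\theta\sigma$. Therefore $\E Z_+$ and $\E Z_-$ are positive, and
\begin{equation}\label{eq:ratio}
 \frac{\E Z_+}{\E Z_-}\ge\frac{1-2\theta}{1+2\theta}\ge1-4\theta.
\end{equation}
Since also $0<p<1$, the origin is interior to the support of $g$.

Let $K$ be the convex body of Proposition \ref{prop:ball}. By polar integration, the integral of $g$ over a cone with apex $0$ equals the area of the part of $K$ in that cone. So the left and right halves of $K$ have areas $p$ and $1-p$, and the upper half has area $\ol r(x,v)$. Let the axes meet $\partial K$ at
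\[
 P=(0,\alpha),\quad Q=(0,-\beta),\quad R=(r,0),\quad S=(-s,0),\qquad\alpha,\beta,r,s>0.
\]
By \eqref{eq:ratio}, $\alpha^2/\beta^2\ge1-4\theta$.

Choose a supporting line $z=-\beta+\kappa y$ of $K$ at $Q$. Let $T$ be the part of the angle $SPR$ that lies on or above this line. The set $T$ may be unbounded. The triangle $\Delta$ with vertices $P,R,S$ is contained in $K\cap T$. The lower half of $K$ is contained in $T$, because a segment from $P$ to one of its points crosses the horizontal axis inside $K$, hence between $S$ and $R$. Writing $|\cdot|$ for area, we get
\begin{equation}\label{eq:excess}
 |K\setminus T|\le\ol r(x,v)-|\Delta|.
\end{equation}

Let $a_-,a_+\in(0,\infty]$ be the areas of the left and right halves of $T$. The right half is $\{y\ge0,\ -\beta+\kappa y\le z\le\alpha-\alpha y/r\}$, and the left half is similar. Thus
\[
 \frac1{a_+}=\frac{2(\alpha/r+\kappa)_+}{(\alpha+\beta)^2},\qquad \frac1{a_-}=\frac{2(\alpha/s-\kappa)_+}{(\alpha+\beta)^2}.
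\]
Using $1/r+1/s\ge4/(r+s)$, $|\Delta|=\alpha(r+s)/2$ and $2\alpha/(\alpha+\beta)\ge\min(1,\alpha/\beta)$,
\begin{equation}\label{eq:harmonic}
 \frac1{a_-}+\frac1{a_+}\ge\frac{8\alpha}{(\alpha+\beta)^2(r+s)}=\Big(\frac{2\alpha}{\alpha+\beta}\Big)^2\frac1{|\Delta|}\ge\frac{1-4\theta}{|\Delta|}.
\end{equation}
The function $\Theta(a,a')=(1/a+1/a')^{-1}$ is nondecreasing and $1$-Lipschitz in each variable. Moreover, $p\le a_-+e_-$ and $1-p\le a_++e_+$, where $e_\pm$ are the areas of the two halves of $K\setminus T$. By \eqref{eq:excess} and \eqref{eq:harmonic},
\[
 p(1-p)=\Theta(p,1-p)\le\Theta(a_-,a_+)+|K\setminus T|\le\frac{|\Delta|}{1-4\theta}+\ol r(x,v)-|\Delta|\le\frac{\ol r(x,v)}{1-4\theta}.\qedhere
\]
\end{proof}

The value $p(1-p)$ is attained for every $p$. In the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, the chord from $(0,0)$ to $(1-p,p)$ cuts off a fraction $p$ of the area. Its midpoint lies on the chord from $(1-p,0)$ to $(0,p)$, which cuts off a fraction $p(1-p)$.

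\section{Floating bodies of halfspace symmetric measures}\label{sec:dupin}

We now show that nothing is lost at the barycenter when $\mu$ is halfspace symmetric. The proof compares two levels of an arbitrary log-concave measure.

\begin{theorem}\label{thm:dupin}
Let $\mu$ be log-concave and suppose that $q_p$ is concave for some $p\in(0,1/2]$. Then, for every $s\in(0,p]$, the function $q_s$ is concave and $\ol d(b_s(u))=s$ for all $u\ne0$.
\end{theorem}

Let $(Y,Z)$ have a log-concave density $g$ on $\R^2$, and define
\[
 F(t,a)=\PP\{Y+aZ\le t\},\qquad M_i(t,a)=\int_\R z^ig(t-az,z)\,dz\quad(i=0,1,2).
\]
On the open set $\Omega=\{(t,a):0<F(t,a)<1\}$ we have $M_0>0$, and we put
\[
 \ol z=M_1/M_0,\qquad I=M_2-M_1^2/M_0>0,\qquad V=I/M_0.
\]
So $\ol z$ and $V$ are the mean and variance of $Z$ given $Y+aZ=t$, and $I$ is the moment of inertia of the section. Let $Q_p(a)$ be the solution $t$ of $F(t,a)=p$. A superscript $\eta$ denotes the same quantities for $g^\eta$, the convolution of $g$ with the centered Gaussian density of covariance $\eta^2\mathrm{Id}$.

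We need two lemmas. The first is a functional version of Hadwiger's inequality \cite{Had56}. The second is proved in the Appendix.

\begin{lemma}\label{lem:inertia}
For each $a$, the function $t\mapsto I(t,a)$ is log-concave.
\end{lemma}

\begin{proof}
Put $G(t,z)=g(t-az,z)$ and $R_\pm(t,z)=\int_0^\infty w\,G(t,z\pm w)\,dw$. By Pr\'ekopa's theorem both $R_+$ and $R_-$ are log-concave, and hence so is their minimum. Since $R_+-R_-=M_0\cdot(\ol z-z)$, the minimum equals $R_+$ for $z\ge\ol z$ and $R_-$ for $z\le\ol z$. By Fubini's theorem,
\[
 \int_\R\min(R_+,R_-)\,dz=\frac12\int_\R(z-\ol z)_+^2\,G\,dz+\frac12\int_\R(z-\ol z)_-^2\,G\,dz=\frac I2.
\]
Now apply Pr\'ekopa's theorem again.
\end{proof}

\begin{lemma}\label{lem:smooth}
The functions $M_i$ are continuous on $\Omega$. As $\eta\to0$, we have $M_i^\eta\to M_i$ locally uniformly on $\Omega$, and $Q_p^\eta\to Q_p$ locally uniformly on $\R$ for each $p\in(0,1)$.
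\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:dupin}]
Fix linearly independent $u,v$ and take $(Y,Z)=(\ip Xu,\ip Xv)$. Then $Q_s(a)=q_s(u+av)$ and $\ol z(Q_s(0),0)=\ip{b_s(u)}v$.

We first work with the smooth positive density $g^\eta$, omitting the superscripts in the computation. Differentiating under the integral gives
\[
 \partial_tF=M_0,\qquad\partial_aF=-M_1,\qquad\partial_aM_i=-\partial_tM_{i+1}\quad(i=0,1).
\]
It follows that $Q_s'=\ol z$ and
\begin{equation}\label{eq:curvature}
 Q_s''=\partial_a\ol z+\ol z\,\partial_t\ol z=-\frac{\partial_tM_2-2\ol z\,\partial_tM_1+\ol z^2\,\partial_tM_0}{M_0}=-V\,\partial_t\log I,
\end{equation}
with the right-hand sides evaluated at $(Q_s(a),a)$. (These formulas are classical; see, e.g., \cite{GLS00}.) The same holds with $p$ in place of $s$. By Lemma \ref{lem:inertia}, $\partial_t\log I$ is nonincreasing in $t$. Since $Q_s\le Q_p$, we obtain
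\begin{equation}\label{eq:compare}
 (Q_s^\eta)''\le\lambda^\eta\cdot(Q_p^\eta)'',\qquad\text{where}\quad\lambda^\eta(a)=\frac{V^\eta(Q_s^\eta(a),a)}{V^\eta(Q_p^\eta(a),a)}.
\end{equation}

Smoothing need not preserve the concavity of $Q_p$, so we pass to the limit in \eqref{eq:compare}. By Lemma \ref{lem:smooth}, $\lambda^\eta$ converges locally uniformly to a positive continuous function $\lambda$. Likewise, $(Q_s^\eta)'$ converges locally uniformly to $\ol z(Q_s(\cdot),\cdot)$, which is therefore the derivative of $Q_s$.

The functions $\log I^\eta$ are concave in $t$ and converge locally uniformly on $\Omega$. Hence their $t$-derivatives are bounded on each compact subset of $\Omega$, uniformly for small $\eta$. By \eqref{eq:curvature}, $(Q_s^\eta)''$ and $(Q_p^\eta)''$ are uniformly bounded on each compact interval. They therefore converge there, weak-$*$ in $L^\infty$, to the distributional derivatives $Q_s''$ and $Q_p''$. Together with the uniform convergence of $\lambda^\eta$, this gives
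\[
 Q_s''\le\lambda\,Q_p''\le0\qquad\text{almost everywhere.}
\]
So $q_s$ is concave on every line that avoids the origin and, by continuity, on $\R^d$.

Finally, the concave function $Q_s$ lies below its tangent at $0$, that is,
\[
 q_s(u+av)\le q_s(u)+a\ip{b_s(u)}v.
\]
Dividing by $a$ and letting $a\to\infty$ gives $q_s(v)\le\ip{b_s(u)}v$. By continuity this holds for all $v$, so $\ol d(b_s(u))\ge s$. The direction $u$ gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dupin}]
If $\ol d(x_0)=1/2$, then $q_{1/2}(u)=\ip{x_0}u$ is linear. Theorem \ref{thm:dupin} gives (ii), and it gives (iii) because $b_p(u)=b_{1-p}(-u)$. Conversely, (iii) with $p=1/2$ implies (i). Under (ii), the pointwise limit $q_{1/2}$ of $q_p$ as $p\uparrow1/2$ is concave. Being odd, it is linear, which implies (i).
\end{proof}

From now on, let
\[
 \psi(p)=\begin{cases}\min(p,1-p)&\text{if $\mu$ is halfspace symmetric,}\\ p(1-p)&\text{otherwise.}\end{cases}
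\]
This function is $1$-Lipschitz on $[0,1]$, and we have proved that
\begin{equation}\label{eq:key}
 \ol d(b_p(u))\ge\psi(p)\qquad\text{for all }p\in(0,1),\ u\ne0.
\end{equation}
The quadratic term in our results comes from the inequality
\begin{equation}\label{eq:invert}
 \min(p,1-p)=a+\min(p,1-p)^2\le a+4a^2,\qquad\text{where }a=p(1-p).
\end{equation}

Inequality \eqref{eq:key} also applies to local searches such as those of \cite{DMN21}. If $p=\ol r(x,u)\in(0,1)$, the formulas above show that the gradient of $\ol r(x,\cdot)$ at $u$ is a positive multiple of $x-b_p(u)$. Every such stationary direction thus satisfies $\psi(p)\le\ol d(x)$. Under halfspace symmetry, it is a global minimum or a global maximum.

\section{Adaptive Tukey depth of arbitrary points}\label{sec:adaptive}

In this section we show that the iteration \eqref{eq:alg} finds a nearly optimal direction after a number of steps that does not depend on $d$.

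\begin{theorem}\label{thm:adaptive}
Let $\mu$ be isotropic and log-concave, let $\gamma,\delta\in(0,1/2)$, $n\ge2$, and $m=\lceil\gamma n\rceil$. Suppose that
\[
 k>\frac{81\log^2(8/\gamma)}{\gamma^2}\qquad\text{and}\qquad\frac n{\log^3n}\ge C\,\frac{d+\log(1/\delta)}{\gamma^3}.
\]
Then, with probability at least $1-\delta$, we have $\sup_{x,u}|r_n(x,u)-\ol r(x,u)|\le\gamma$ and, for every $x\in\R^d$, the directions \eqref{eq:alg} satisfy
\[
 \min_{j\le k}\psi\big(\ol r(x,u_j)\big)\le\ol d(x)+4\gamma.
\]
\end{theorem}

The directions depend on the sample, so we need an estimate that holds for all slabs at once. Its proof is in the Appendix.

\begin{lemma}\label{lem:slabs}
Let $\mu$ be centered, isotropic and log-concave, and let $\beta=(d\log n+\log(1/\delta))/n$. With probability at least $1-\delta$, every closed slab or halfspace $S$ satisfies
\begin{align*}
 |\mu_n(S)-\mu(S)|&\le C\big(\sqrt{\beta\mu(S)}+\beta\big),\\
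 \Big\|\int_Sy\,d(\mu_n-\mu)(y)\Big\|&\le C\big(\sqrt{\beta\mu(S)}+\beta\big)\log n.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
By translation, we may assume that $\mu$ is centered. The hypothesis on $n$ gives $n\ge8/\gamma$ and $\beta\log^2n\le c\gamma^3$, where $c$ can be made as small as we wish. We work on the event of Lemma \ref{lem:slabs}, on which $|r_n-\ol r|\le\gamma$ everywhere. We may also assume that no hyperplane contains more than $d$ data points, as this holds almost surely.

Let $\rho=3\log(8/\gamma)$. We claim that whenever $H(x,u)$ contains at least $m$ data points,
\begin{equation}\label{eq:B}
 \|B(x,u)\|\le\rho\qquad\text{and}\qquad\ol d(B(x,u))\ge\psi\big(\ol r(x,u)\big)-3\gamma.
\end{equation}
Indeed, the slab $S=S(x,u)$ satisfies $\gamma\le\mu_n(S)\le\gamma+d/n$, and so $\gamma/2\le\mu(S)\le2\gamma$. With $p=\ol r(x,u)$, the barycenter of $\mu$ on $S$ is
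\[
 b_S=\frac1{\mu(S)}\int_{p-\mu(S)}^pb_s(u)\,ds.
\]
The upper level sets of $\ol d$ are closed and convex, so \eqref{eq:key} gives $\ol d(b_S)\ge\psi(p)-2\gamma$. Jensen's inequality and \eqref{eq:onedim} give $e^{\|b_S\|/2}\le4/\mu(S)$, whence $\|b_S\|\le2\log(8/\gamma)$. By Lemma \ref{lem:slabs},
\[
 \|B(x,u)-b_S\|=\frac1{\mu_n(S)}\Big\|\int_S(y-b_S)\,d(\mu_n-\mu)(y)\Big\|\le\frac{C\sqrt{\beta\gamma}\,\log n}{\gamma}\le\gamma.
\]
The one-dimensional marginals of $\mu$ have densities at most $1$, so $\ol d$ is $1$-Lipschitz. This proves \eqref{eq:B}.

Now fix $x$ and suppose that $\psi(\ol r(x,u_j))>\ol d(x)+4\gamma$ for all $j\le k$. Then $r_n(x,u_j)>3\gamma$, so \eqref{eq:B} applies to $B_j=B(x,u_j)$ and gives $\ol d(B_j)>\ol d(x)+\gamma$. Let $v$ be a unit vector with $\ol r(x,v)=\ol d(x)$. Then $\ol r(B_j,v)>\ol r(x,v)+\gamma$. Since the density of $\ip Xv$ is at most $1$, it follows that $\ip{B_j-x}v\ge\gamma$. Summing over $j$,
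\[
 \|w_k\|\ge\ip{w_k}v\ge k\gamma.
\]
On the other hand, $B_j\in H(x,u_j)$ implies $\ip{w_{j-1}}{B_j-x}\le0$. Hence
\[
 \|w_k\|^2\le\sum_{j\le k}\|B_j-x\|^2\le k(\rho+\|x\|)^2.
\]
If $\|x\|\le2\rho$, the last two displays give $k\le9\rho^2/\gamma^2$. If $\|x\|>2\rho$, we use instead $\|w_k\|=\|\sum_jB_j-kx\|\ge k(\|x\|-\rho)$ and get $k\le9$. Both conclusions contradict the hypothesis on $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adaptive}]
Clearly $A_{n,k}\ge d_n$. Apply the theorem with $\gamma=\epsilon/16$. For some $j$, the number $p=\ol r(x,u_j)$ satisfies $\psi(p)\le d_n(x)+5\gamma$, and $A_{n,k}(x)\le\min(p,1-p)+\gamma$. This settles the halfspace symmetric case. In general, use \eqref{eq:invert} and the fact that $a\mapsto a+4a^2$ is increasing and $3$-Lipschitz on $[0,1/4]$. This gives $\min(p,1-p)\le d_n(x)+4d_n(x)^2+15\gamma$.
\end{proof}

\section{Estimating depth with relative error}\label{sec:relative}

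When the depth is exponentially small, the margin $\gamma$ in the last proof is too small to be useful. We therefore feed the barycenters to the ellipsoid method instead. Isotropy is not needed here. As is customary for log-concave sampling, we count arithmetic operations and evaluations of $f$.

\begin{theorem}\label{thm:relative}
Let $\mu$ be log-concave with density proportional to $f$, and let $\epsilon,\delta\in(0,1/2)$. Given $x$ and $L$ satisfying \eqref{eq:size}, one can compute, in time polynomial in $d$, $L$, $1/\epsilon$ and $\log(1/\delta)$, a number $\wh D$ such that, with probability at least $1-\delta$,
\[
 (1-\epsilon)\,\ol d(x)\le\wh D\le(1+\epsilon)\,\ol d(x)+4\ol d(x)^2.
\]
If $\mu$ is halfspace symmetric, the term $4\ol d(x)^2$ may be omitted.
\end{theorem}

Corollary \ref{cor:relative} follows by Markov's inequality, because $\int\ol d\,d\mu\le e^{-2cd}$ for every log-concave $\mu$. This bound is \cite[Theorem 1.1]{BGP24} combined with the solution of the slicing problem \cite{KL25}.

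\begin{proposition}[Lov\'asz and Vempala \cite{LV06,LV07}]\label{prop:LV}
Suppose that a log-concave function on $\R^d$ can be evaluated and has size $L$ at a given point. In time polynomial in $d$, $L$ and $1/\theta$, one can sample from the associated distribution up to total variation distance $\theta$. In the same time one can compute its integral up to a factor $e^{\pm\theta}$, with probability at least $1-\theta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:relative}]
Put $\lambda=\epsilon/50$. Since $x$ is interior to the support, $0<\ol r(x,u)<1$ for all $u$.

First we show that an estimated barycenter is almost as deep as the true one. Let $p=\ol r(x,u)$, and let $W$ and $b$ be as in Theorem \ref{thm:bary}. Let $\Sigma$ be the covariance of $W$, viewed as an operator on $u^\perp$. For $\wh b\in\partial H(x,u)$,
\begin{equation}\label{eq:robust}
 \|\Sigma^{-1/2}(\wh b-b)\|\le\lambda/32\qquad\text{implies}\qquad\ol d(\wh b)\ge4^{-\lambda}\psi(p).
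\end{equation}
Indeed, by \eqref{eq:onedim}, the point $z=b+(\wh b-b)/\lambda$ satisfies the hypothesis of Theorem \ref{thm:bary} with $\theta=1/8$. So $\ol d(z)\ge p(1-p)/2\ge\psi(p)/4$. Since $\wh b=(1-\lambda)b+\lambda z$, the claim follows from \eqref{eq:key} and the log-concavity of $\ol d$.

Next we show that the nearly optimal directions contain a ball. Let $v^*$ be a unit vector with $\ol r(x,v^*)=\ol d(x)$, and let $\|v-v^*\|\le\eta<1$. Then
\[
 H(x,v)\setminus H(x,v^*)\subseteq\{y:|\ip{y-x}{v^*}|\le\eta\|y-x\|\}.
\]
This cone occupies a fraction at most $C\eta\sqrt d$ of each sphere around $x$. Let $\omega_d$ be the volume of the unit ball. By \eqref{eq:size}, the integral of $f$ over the cone is at most $C\eta\sqrt d\,e^{L(d+1)}d!\,\omega_d$, while its integral over $H(x,v^*)$ is at least $e^{-L(d+1)}\omega_d/2$. Taking $\eta=c\lambda e^{-2L(d+1)}/(d!\sqrt d)$, we obtain
\begin{equation}\label{eq:goodball}
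 \ol r(x,v)\le(1+\lambda)\,\ol d(x)\qquad\text{whenever }\|v-v^*\|\le\eta.
\end{equation}

The algorithm runs for $k=\lceil2d(d+1)\log(2/\eta)\rceil+1$ rounds, starting from the ball $E_0$ of radius $2$ around the origin. Round $j$ consists of three steps.
\begin{enumerate}
\item Let $u_j$ be the direction of the center of $E_{j-1}$, or any unit vector if that center is $0$.
\item Let $\wh b_j$ be the average of $n_0=\lceil20\cdot32^2\,kd/\lambda^2\rceil$ samples from the section of $\mu$ by $\partial H(x,u_j)$. If $\wh b_j=x$, stop.
\item Let $E_j$ be the ellipsoid of least volume containing $\{v\in E_{j-1}:\ip{\wh b_j-x}v\ge0\}$.
\end{enumerate}
Since $\wh b_j-x$ is orthogonal to $u_j$, the cut passes through the center of $E_{j-1}$. Hence $\mathrm{vol}(E_j)\le e^{-1/(2d+2)}\mathrm{vol}(E_{j-1})$; see \cite{GLS88}.

Suppose for now that the samples are exact. Then $\E\|\Sigma^{-1/2}(\wh b_j-b)\|^2=(d-1)/n_0$ in each round. By Markov's inequality, \eqref{eq:robust} applies in all rounds with probability at least $19/20$. Write $p_j=\ol r(x,u_j)$. On this event we claim that
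\begin{equation}\label{eq:found}
 \min_j\psi(p_j)\le4^\lambda(1+\lambda)\,\ol d(x)\le e^{3\lambda}\,\ol d(x).
\end{equation}
If the first inequality failed, then \eqref{eq:robust} and \eqref{eq:goodball} would give $\ol r(\wh b_j,v)>\ol r(x,v)$ for all $j$ and all $v$ within distance $\eta$ of $v^*$. Thus $\ip{\wh b_j-x}v>0$ for these $v$. The algorithm would not stop early, and $E_k$ would contain a ball of radius $\eta$. This contradicts the choice of $k$.

Let $D=\min_j\min(p_j,1-p_j)\ge\ol d(x)$. By \eqref{eq:found} and \eqref{eq:invert},
\[
 D\le e^{6\lambda}\big(\ol d(x)+4\ol d(x)^2\big),
\]
and the quadratic term is absent under halfspace symmetry. By integrating $f$ over the halfspaces $H(x,\pm u_j)$, we compute $\wh D$ within a factor $e^{\pm\lambda}$ of $D$, with probability at least $19/20$. Since $4\ol d(x)^2\le2\ol d(x)$ and $3(e^{7\lambda}-1)\le\epsilon$, this $\wh D$ satisfies the stated bounds.

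It remains to check that Proposition \ref{prop:LV} applies. The restriction of $f$ to a hyperplane through $x$ has size $L$ at $x$. Its restriction to $H(x,u)$, for a unit vector $u$, has size $L+1$ at $x-e^{-L}u/2$. Sampling up to total variation distance $1/(20kn_0)$ adds at most $1/20$ to the failure probability. So the procedure succeeds with probability at least $17/20$ in polynomial time. Finally, take the median of $O(\log(1/\delta))$ independent runs.
\end{proof}

\section{Beating the quadratic error is NP-hard}\label{sec:hard}

In this section we encode the clique number $\omega(G)$ of a graph in the second-order term of a small depth. Algorithms here run on Turing machines and receive real numbers to any requested precision.

\begin{theorem}\label{thm:hard}
Fix an integer $K\ge1$ and let $\nu$ be sufficiently large. Put $N=\nu+\binom\nu2$, $h=N^{-K}$, and $x=(h,0,\dots,0)\in\R^{N+1}$. To every graph $G$ on $\nu$ vertices one can associate an isotropic log-concave measure $\mu_G$ on $\R^{N+1}$ with the following properties.
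\begin{itemize}
\item[(i)] Its density has size $O(N)$ at $x$, and can be evaluated and sampled in polynomial time.
\item[(ii)] The depth of $x$ is a number $\Delta_{\omega(G)}\le h$ that depends on $G$ only through $\omega(G)$.
\item[(iii)] $\Delta_{\ell-1}-\Delta_\ell\ge c\,h^2N^{-3}$ for $2\le\ell\le\nu$.
\end{itemize}
\end{theorem}

To deduce Corollary \ref{cor:hard}, take $K=\lceil4/\kappa\rceil$ and $\epsilon=h^3$. The error of the supposed algorithm is then at most $(1+C_0)h^2N^{-4}$. For large $\nu$ this is less than a quarter of the gap in (iii). Run the algorithm on $G$ and on an $\ell$-clique padded with isolated vertices, taking medians of a few runs. Comparing the two outputs decides whether $\omega(G)\ge\ell$.

The proof of the theorem uses a one-dimensional computation, which is carried out in the Appendix. Let $\zeta$ be a standard normal variable, and set
\[
 \Psi(z)=1-e^{-h(1+z)_+},\qquad a_0(t)=\E\Psi(t\zeta),\qquad a_3(t)=\E\big[(\zeta^3-3\zeta)\Psi(t\zeta)\big].
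\]

\begin{lemma}\label{lem:hermite}
Let $h=N^{-K}$ and $s=(1+1/N)^{-1/2}$, with $N$ sufficiently large. Then $a_0$ attains its minimum over $[0,\infty)$ at a point $t_0$, and $|a_3(st_0)|\ge h^2/(20\sqrt N)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Index the coordinates of $\R^N$ by vertices and by unordered pairs of vertices. Following \cite{Nes03}, let
\[
 T(z)=\sum_{\{i,j\}\in E(G)}z_iz_jz_{ij}.
\]
The Motzkin--Straus theorem \cite{MS65} states that the maximum of $\sum_{\{i,j\}\in E(G)}y_iy_j$ over probability vectors $y$ is $(1-1/\omega(G))/2$. Combining it with the Cauchy--Schwarz inequality in the variables $z_{ij}$ gives
\[
 \max_{\|z\|=1}T(z)=\tau_{\omega(G)},\qquad\text{where}\quad\tau_\ell=\sqrt{\tfrac2{27}\big(1-\tfrac1\ell\big)}.
\]
Note that $\tau_\ell-\tau_{\ell-1}\ge c/N$ for $2\le\ell\le\nu$.

Let $\varphi_s$ be the centered Gaussian density on $\R^N$ with covariance $s^2\mathrm{Id}$, where $s$ is as in Lemma \ref{lem:hermite}. Define
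\[
 g(z)=\varphi_1(z)+\eta\,T(z/s)\varphi_s(z)=\varphi_1(z)\big(1+\eta\,\xi(z)\big),\qquad\xi(z)=s^{-N-3}T(z)e^{-\|z\|^2/(2N)}.
\]
We have $|T(z)|\le\|z\|^3$ and, by polarization, $\|\nabla T(z)\|\le C\|z\|^2$ and $\|\nabla^2T(z)\|_{\mathrm{op}}\le C\|z\|$. Since $s^{-N-3}\le e^2$, both $|\xi|$ and $\|\nabla^2\xi\|_{\mathrm{op}}$ are at most $CN^{3/2}$. With $\eta=cN^{-3/2}$ we therefore have $|\eta\xi|\le1/2$ and $\nabla^2\log(1+\eta\xi)\preceq\mathrm{Id}$. So $g$ is positive and log-concave.

Each monomial of $T$ is a product of three distinct coordinates. Hence $T$ is orthogonal, under the Gaussian measure, to all polynomials of degree at most two. It follows that $g$ is an isotropic probability density. Let $\mu_G$ be the law of $(Y,Z)$, where $Z$ has density $g$ and $Y$ is an independent standard exponential variable. Property (i) follows from the formula for $g$; to sample $Z$, use rejection from $\varphi_1$.

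We now compute the depth of $x$. A halfspace with $x$ on its boundary corresponds to an event $\{\alpha(Y-h)\le\ip wZ\}$. The choice $\alpha=1$, $w=0$ shows that $\ol d(x)\le h$. If $\alpha\le0$, the event contains $\{Y\ge h,\ \ip wZ\ge0\}$, whose probability is at least $e^{-h}/4>h$. So it suffices to consider the events
\[
 \{Y\le h(1+t\ip vZ)\},\qquad t\ge0,\quad\|v\|=1.
\]
If $\Gamma$ is a standard Gaussian vector in $\R^N$, then $T(\Gamma)$ lies in the third Wiener chaos, and $\E[T(\Gamma)\mid\ip v\Gamma=\zeta]=T(v)(\zeta^3-3\zeta)$. The probability of the event above is thus
\[
 \E\Psi(t\ip vZ)=a_0(t)+\eta\,T(v)\,a_3(st).
\]
Since $T$ is odd, minimizing over $v$ and $t$ gives
\[
 \ol d(x)=\Lambda(\tau_{\omega(G)}),\qquad\text{where}\quad\Lambda(\tau)=\inf_{t\ge0}\big(a_0(t)-\eta\tau|a_3(st)|\big).
\]
This proves (ii) with $\Delta_\ell=\Lambda(\tau_\ell)$.

The function $\Lambda$ is concave, and taking $t=t_0$ shows that $\Lambda(\tau)\le\Lambda(0)-\eta\tau|a_3(st_0)|$. Every chord of $\Lambda$ over $[0,\infty)$ therefore has slope at most $-\eta|a_3(st_0)|$. By Lemma \ref{lem:hermite},
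\[
 \Delta_{\ell-1}-\Delta_\ell\ge\eta\,|a_3(st_0)|\,(\tau_\ell-\tau_{\ell-1})\ge c\,h^2N^{-3}.\qedhere
\]
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:smooth}}

A log-concave density is continuous off the boundary of its support and decays exponentially. Hence there are $C_g,c_g>0$ with $g^\eta(w)\le C_ge^{-c_g\|w\|}$ for all $\eta\le1$. Moreover, $g^{\eta_j}(w_j)\to g(w)$ whenever $\eta_j\to0$, $w_j\to w$, and $w$ is not on that boundary.

If $(t,a)\in\Omega$, the line $y+az=t$ meets the interior of the support, so it contains at most two boundary points. By dominated convergence, $M_i^{\eta_j}(t_j,a_j)\to M_i(t,a)$ whenever $\eta_j\to0$ and $(t_j,a_j)\to(t,a)$. Convergence along all such sequences implies both continuity of the limit and locally uniform convergence.

Since $g^\eta\to g$ in $L^1$, we have $F^\eta\to F$ uniformly. The function $F$ is continuous, and strictly increasing in $t$ on $\Omega$. So if $a_j\to a$ and $\epsilon>0$, then for large $j$,
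\[
 F^{\eta_j}(Q_p(a)-\epsilon,a_j)<p<F^{\eta_j}(Q_p(a)+\epsilon,a_j).
\]
Thus $Q_p^{\eta_j}(a_j)\to Q_p(a)$, which gives the last assertion.\qed

\subsection{Proof of Lemma \ref{lem:slabs}}

Intersections of three closed halfspaces cut out at most $(2n+1)^{3(d+1)}$ subsets of any $2n$ points. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05} then show that, with probability at least $1-\delta/2$, every such intersection $A$ satisfies
\begin{equation}\label{eq:vc}
 |\mu_n(A)-\mu(A)|\le C\big(\sqrt{\beta\mu(A)}+\beta\big).
\end{equation}
This contains the first assertion. For the second, let $v$ be a unit vector, put $t_1=4\log(4n)$, and write
\[
 \ip yv=\int_0^{t_1}\big(\mathbf 1_{\{\ip yv\ge t\}}-\mathbf 1_{\{\ip yv\le-t\}}\big)dt+(\ip yv-t_1)_+-(-\ip yv-t_1)_+.
\]
By \eqref{eq:vc}, the integral of the first term over $S$ against $\mu_n-\mu$ is at most $2Ct_1(\sqrt{\beta\mu(S)}+\beta)$ in absolute value. Each of the other two terms has $\mu$-integral at most $e^{1-t_1}\le1/n$. It remains to bound their $\mu_n$-integrals, uniformly in $v$.

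Let $\mathcal N$ be a $1/2$-net of $S^{d-1}$ with at most $5^d$ elements, so that $\|z\|\le2\max_{w\in\mathcal N}\ip zw$ for all $z$. With $J=\{i:\ip{X_i}v>t_1\}$,
\[
 \sum_{i=1}^n(\ip{X_i}v-t_1)_+\le\Big\|\sum_{i\in J}X_i\Big\|-t_1|J|\le\max_{w\in\mathcal N}\sum_{i=1}^n(2\ip{X_i}w-t_1)_+.
\]
The right-hand side does not depend on $v$. By \eqref{eq:onedim},
\[
 \E\exp\big((2\ip Xw-t_1)_+/4\big)\le1+4e^{-t_1/4}=1+1/n.
\]
By independence, Markov's inequality and the union bound, the maximum over $\mathcal N$ exceeds $t$ with probability at most $5^de^{1-t/4}$. It is thus at most $C(d+\log(1/\delta))\le Cn\beta$ with probability at least $1-\delta/2$. Taking the supremum over $v$ completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:hermite}}

We may assume that $h\le1/50$. Let $\phi_t$ be the density of $t\zeta$, and put
\[
 J(t)=\E\big[e^{-h(1+t\zeta)}\mathbf 1_{\{t\zeta>-1\}}\big]=\PP\{t\zeta>-1\}-a_0(t)\in[0,1].
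\]
In the sense of distributions,
\[
 \Psi'(z)=he^{-h(1+z)}\mathbf 1_{\{z>-1\}},\qquad\Psi''=h\delta_{-1}-h\Psi',\qquad\Psi'''=h\delta_{-1}'-h\Psi''.
\]
Gaussian integration by parts gives $a_0'(t)=t\int\Psi''\phi_t$ and $a_3(t)=t^3\int\Psi'''\phi_t$. That is,
\begin{align}
 a_0'(t)&=th\big(\phi_t(1)-hJ(t)\big),\label{eq:a0}\\
 -a_3(t)&=ht\,\phi_t(1)+h^2t^3\phi_t(1)-h^3t^3J(t).\label{eq:a3}
\end{align}
We have $a_0(0)\le h$, $a_0'(t)<0$ for small $t>0$, and $a_0(t)\to1/2$ as $t\to\infty$. So the minimum is attained at some $t_0\in(0,\infty)$. There $a_0(t_0)\le h$, whence $J(t_0)\ge1/4$, and \eqref{eq:a0} gives
\[
 h/4\le\phi_{t_0}(1)\le h.
\]
If $t_0\ge1$, then $\phi_{t_0}(1)\ge1/(5t_0)$, so $ht_0\ge1/5$. This would give $a_0(t_0)\ge\PP\{\zeta\ge1\}(1-e^{-1/5})>1/50$, a contradiction. Hence $t_0<1$.

From $h/4\le\phi_{t_0}(1)\le Ce^{-1/(4t_0^2)}$ we get $t_0^{-2}\le C\log(1/h)\le N$ for large $N$. Consequently $t=st_0$ satisfies $1/(2\sqrt N)\le t\le1$ and
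\[
 \phi_t(1)=s^{-1}e^{-1/(2Nt_0^2)}\phi_{t_0}(1)\ge h/8.
\]
By \eqref{eq:a3}, $-a_3(t)\ge t(h^2/8-h^3)\ge th^2/10\ge h^2/(20\sqrt N)$.\qed

\end{document}
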